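# Approximation schemes for bilevel linear mixed-integer programs with an α-pessimistic follower

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel linear mixed-integer programs in which the follower solves a linear program to within a factor α and uses the remaining freedom against the leader. Both objective functions are assumed nonnegative, and the follower's problem feasible and bounded. For every α < 1 we give a fully polynomial-time approximation scheme when one of four parameters is bounded: the number of the leader's variables, the rank of the coupling matrix, or the primal or the dual treedepth of the follower's constraints. In the last three cases the leader may have arbitrarily many variables, subject to bounds and one budget constraint, and our assumptions must hold on the whole bounding box. The follower's constraints may have coefficients of any sign and size, and are satisfied exactly. Unless P = NP, none of these classes admits a finite approximation ratio at α = 1. The same holds at every α for block-structured followers with one linking variable and one linking constraint. We also determine the approximation threshold of the strong-α-weak model in the four classes, and obtain a bicriteria scheme for the classical optimistic model.

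**Keywords** Bilevel linear mixed-integer programs · Pessimistic bilevel programs · Approximation schemes · Treedepth · Defender–attacker problems

## 1 Introduction

In a bilevel program a *leader* commits to a decision, and a *follower* then solves an optimization problem whose data depend on her choice. He breaks ties in her favor in the *optimistic* model and against her in the *pessimistic* one. Zare, Özaltın and Prokopyev [24] proposed a more cautious model for adversarial settings. Their *α-pessimistic* follower may choose any response that earns him a fraction α of his optimal value, and picks the one that is worst for the leader. Their *strong-α-weak* model averages this response with the optimistic one. They solve both models by mixed-integer reformulations, and bound the loss of a leader who uses the wrong model.

Bilevel linear programs are strongly NP-hard [13]. The known general polynomial cases require the follower to have few variables or few constraints [4, 7, 16]. Restricting the leader does not help, since one leader's variable already gives NP-hardness [16, 23]. Solving one of the optimistic, pessimistic and strong-weak models does not make the others easy [18, 24]. Approximation algorithms are available mainly for zero-sum interdiction with packing or combinatorial structure; see [5, 8] and the references therein.

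For near-optimal followers, Besançon et al. [2, 3] give reformulations and conditions under which robustness does not raise the complexity class. Gan et al. [11] consider bimatrix games with pure responses and an additive tolerance. There, robustness turns a polynomial problem into one that has no fully polynomial-time approximation scheme (FPTAS) unless P = NP. In this paper we show that the tolerance of [24] has the opposite effect: it takes broad classes of bilevel programs from being inapproximable to having an FPTAS.

All data are rational. The leader chooses $x\in\mathbb X\subseteq\mathbb R^{n_1}_+$, and the follower chooses $y$ in
$$Y(x)=\{y\in\mathbb R^{n_2}_+:\ Ax+By\le h\}.$$
He maximizes $d(y)=d_2^\top y-L$, where $L$ is a given lower bound on $d_2^\top y$. She minimizes the cost $r(x,y)=r_0+c^\top x+d_1^\top y$. For an affine function $w$, let
$$\varphi_w(x)=\max\{w(x,y):\ y\in Y(x)\},$$
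which is concave in $x$. For $\alpha\in[0,1]$, the reaction set of [24] is $H_\alpha(x)=\{y\in Y(x): d(y)\ge\alpha\varphi_d(x)\}$. The α-pessimistic bilevel linear mixed-integer program (BMIP) is
$$[\alpha\text{-BMIP}]\qquad \min_{x\in\mathbb X} f_\alpha(x),\qquad f_\alpha(x)=\max_{y\in H_\alpha(x)}r(x,y).$$
It is the pessimistic problem for $\alpha=1$ and the min–max problem for $\alpha=0$. For $\gamma\in[0,1]$, the strong-α-weak problem is
$$[(\gamma,\alpha)\text{-BMIP}]\qquad \min_{x\in\mathbb X} f_{\gamma,\alpha}(x),\qquad f_{\gamma,\alpha}(x)=\gamma\min_{y\in H_1(x)}r(x,y)+(1-\gamma)f_\alpha(x).$$

We call the leader *budgeted* if, apart from integrality of some variables, her constraints are $0\le x\le\bar u$ and $\kappa^\top x\le K$, where $\kappa\ge0$ and the bounds of integer variables are integers. The *primal graph* of a matrix joins two columns that are both nonzero in some row. The *dual graph* joins two rows that are both nonzero in some column. A graph has *treedepth* at most $k$ if its vertices can be arranged in a rooted forest, with at most $k$ vertices on any root path, so that adjacent vertices lie on a common root path. For a fixed $k$ we consider four classes:

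- **C1:** $n_1\le k$.
- **C2:** the leader is budgeted and $\operatorname{rank}A\le k$.
- **C3:** the leader is budgeted and the dual graph of $[A\ B]$ has treedepth at most $k$.
- **C4:** the leader is budgeted and the primal graph of $[A\ B]$ has treedepth at most $k$.

In C1 and C2 the matrix $B$ is arbitrary. Class C3 contains the defender–attacker problem of [24] with a budgeted defender, as well as $n$-fold and tree-fold followers. Class C4 contains two-stage and multistage followers. In these examples the block sizes and the number of stages are bounded, but the number of blocks is not.

Put $Q=\mathbb X$ in C1, and $Q=\{x:0\le x\le\bar u\}$ for budgeted leaders otherwise. We assume throughout:

- **A1:** $\mathbb X$ is the nonempty set of mixed-integer points of a polytope $\widehat{\mathbb X}$.
- **A2:** $Y(x)$ is nonempty and bounded for all $x\in Q$.
- **A3:** $d(y)\ge0$ and $r(x,y)\ge0$ for all $x\in Q$ and $y\in Y(x)$.

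**Theorem 1** *Fix $k$. Consider an instance in one of C1–C4 that satisfies A1–A3, and rational numbers $\alpha\in[0,1)$ and $\varepsilon\in(0,1]$. Decisions $x^-,x^+\in\mathbb X$ with*
$$f_\alpha(x^-)\le(1+\varepsilon)\min_{x\in\mathbb X}f_\alpha(x),\qquad f_\alpha(x^+)\ge(1-\varepsilon)\max_{x\in\mathbb X}f_\alpha(x)$$
*can be computed in time polynomial in the encoding length, $1/\varepsilon$ and $1/(1-\alpha)$.*

The theorem needs no Slater point, sign pattern or condition number, and it compares against the optimum for the same α. If the leader maximizes, as in most of [24], let $r$ be an upper bound $R$ on her objective minus that objective. The error is then at most ε times the gap between $R$ and her optimal value.

Our contributions are organized as follows.

- First, we prove hardness results that delimit Theorem 1 (Sect. 2).
- Second, we show that $f_\alpha(x)$ is determined, up to a factor $1\pm\varepsilon$, by the approximate values of four linear programs over $Y(x)$ (Sect. 3).
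- Third, we construct a polynomial list of decisions that approximately reproduces, from above and from below, any fixed number of such values (Sect. 4). Consequences for the strong-α-weak, optimistic and defender–attacker models follow in Sect. 5.

Table 1 summarizes the outcome.

**Table 1** Best polynomial-time approximation ratio for $(\gamma,\alpha)$-BMIP under A1–A3, assuming P ≠ NP

| Instances | $\alpha<1$ and $\gamma<1$ | $\alpha=1$ or $\gamma=1$ |
|---|---|---|
| Each of C1–C4, $k\ge3$ | $1/(1-\gamma)$, up to a factor $1+\varepsilon$ | none |
| One linking variable and one linking constraint | none | none |
| The same, given an optimal min–max decision | $1/((1-\gamma)(1-\alpha))$ | none |

Our lists are related to approximate Pareto sets [21, 22], and we use the trimming technique of [15]. Those methods usually need an objective that is monotone in a few nonnegative sums, with controlled growth. The function $\varphi_w$ need not have this form, and with mixed signs a tiny error in a constraint can change its value completely. The dividing line in Table 1 parallels the one in integer programming, where bounded primal or dual treedepth gives tractability for bounded coefficients [17], while bounded incidence treedepth does not [10].

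## 2 Computational complexity: limits of approximation

We first record a form of the monotonicity and convexity properties in [24, Propositions 6 and 7]. For $0\le\alpha\le\alpha'<1$,
$$\frac{1-\alpha'}{1-\alpha}\,f_\alpha(x)\le f_{\alpha'}(x)\le f_\alpha(x),\qquad f_0(x)=\varphi_r(x).\tag{1}$$
For the first inequality, combine a worst response in $H_\alpha(x)$, with weight $(1-\alpha')/(1-\alpha)$, and a response in $H_1(x)$. The result lies in $H_{\alpha'}(x)$, and $r\ge0$.

Most of our reductions start from the following NP-complete problem [12].

**SUBSET SUM:** Given positive integers $s_1,\dots,s_n$ with sum $S$ and a positive integer $K\le S$, do some of the $s_j$ add up to $K$?

In these reductions $\mathbb X=\{x\in\{0,1\}^n:\sum_js_jx_j\le K\}$ and $U(x)=S-\sum_js_jx_j$. Thus $U(x)$ is an integer, $U(x)\ge S-K$, and equality is attainable iff the answer is "yes." All variables of the follower are nonnegative.

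**Lemma 1** *For each of C1–C4 with $k=3$, some NP-complete problem reduces to instances of the class in which $r$ is a single follower's variable $v\in[0,1]$, and:*

*(i) for every $x\in\mathbb X$, some feasible response has $v=1$;*

*(ii) if the answer is "yes," then $v=0$ throughout $H_1(x)$ for some $x\in\mathbb X$;*

*(iii) if the answer is "no," then $v=1$ throughout $H_1(x)$ for all $x\in\mathbb X$.*

*For C1 and C2 one leader's variable suffices.*

*Proof* In each construction (i) and A2 are immediate, and A3 holds for any valid lower bound $L$.

For C3, the follower solves
$$\max\Big\{3\sum_js_jy_j+2u+v:\ \ y_j\le1-x_j\ \forall j,\ \ \sum_js_jy_j+u\le S-K+1,\ \ u+v\le1\Big\}.\tag{2}$$
An optimal response has $v=1-u$ and $\sum_js_jy_j=\min\{U(x),S-K+1\}$, with $u$ as large as possible. Hence $v=0$ if $U(x)=S-K$, and $v=1$ otherwise.

For C4, he maximizes $\sum_js_jy_j-(S-K+\frac12)v$ subject to $y_j\le1-x_j$, $y_j\le v$ and $v\le1$. For a given $v$ his best value is $(U(x)-S+K-\frac12)v$, and the same conclusion follows.

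For C1 and C2 we use the theorem of Sugishita and Carvalho [23, Theorem 1]. Let $x\in[0,1]$ be a scalar, and let $P(x)\subseteq[0,1]^n$ be defined by linear inequalities in $(x,y)$. Put
$$e(x)=cx+\min\{p^\top y:\ y\in\operatorname{argmax}_{P(x)}q^\top y\}.$$
The theorem says that it is NP-complete to decide whether $\min_xe(x)\le t$. Restrict $x$ to the interval on which $P(x)\neq\emptyset$, which is found by linear programming and may be assumed nonempty. Translate this interval to start at zero.

Dualize the constraint $q^\top y\ge\max_{P(x)}q^\top y$ in the definition of $e(x)$. The dual feasible region does not depend on $x$. Hence one sufficiently large $\zeta\ge1$ of polynomial encoding length gives, for all $x$,
$$e(x)=cx+\zeta\max_{y\in P(x)}q^\top y-\max_{y'\in P(x)}\bar q^\top y',\qquad \bar q=\zeta q-p.\tag{3}$$
Since $\min e$ has polynomial encoding length [23, Lemma 2], we can choose $M>0$ such that $\min e>t$ implies $\min e\ge t+1/M$.

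The new follower chooses $y,y'\in P(x)$, $v\le1$ and $u$ subject to
$$v+u\ge\Delta:=M\,(cx+\zeta q^\top y-\bar q^\top y'-t),$$
with a sufficiently large upper bound on $u$. He maximizes $3M\zeta(q^\top y+\bar q^\top y')-v-2u$. Given $y$ and $y'$, he takes $v=\min\{1,\Delta^+\}$, and his penalty $v+2u$ is a nondecreasing 2-Lipschitz function of $\Delta$. Therefore an optimal response attains both maxima in (3). It has $v=\min\{1,M(e(x)-t)^+\}$, which gives (ii) and (iii). □

**Proposition 1** *Fix rational $\alpha,\gamma\in[0,1]$ and any of C1–C4 with $k=3$. Unless P = NP, no polynomial algorithm for $(\gamma,\alpha)$-BMIP has a finite ratio if $\alpha=1$ or $\gamma=1$, or a ratio below $1/(1-\gamma)$ otherwise.*

*Proof* Use Lemma 1. If $\alpha=1$ or $\gamma=1$, the optimal value is 0 for "yes" and 1 for "no." Otherwise, take a bound $R$ on $|d_2^\top y|$ and set $L=-R(1+\alpha)/(1-\alpha)$. Then $H_\alpha(x)=Y(x)$, so $f_\alpha\equiv1$. The optimal value is $1-\gamma$ for "yes" and 1 for "no." □

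**Proposition 2** *For every fixed rational $\alpha\in(0,1)$, solving α-BMIP exactly is NP-hard in each of C1–C4 with $k=3$.*

*Proof* For C2–C4 take $r=U(x)$ and a trivial follower. For C1 let the follower choose $y,y'\in P(x)$ and $0\le v\le\bar q^\top y'+R$. Let $d=v$ and $r=cx+\zeta q^\top y-v/\alpha+R'$, with $R,R'$ large enough for A2 and A3. By (3), $f_\alpha(x)=e(x)+R'-R$. □

Next we show that C3 and C4 cannot be merged.

**Proposition 3** *Fix rational $\alpha,\gamma\in[0,1]$ and assume P ≠ NP. Consider budgeted instances in which deleting one row and one column splits $[A\ B]$ into independent blocks of bounded size.*

*(i) No polynomial algorithm for $(\gamma,\alpha)$-BMIP has a finite ratio.*

*(ii) If a minimizer of $f_0$ is supplied, the best ratio is $1/((1-\gamma)(1-\alpha))$, read as infinite if $\alpha=1$ or $\gamma=1$.*

*Both statements also hold for budgeted instances of bounded primal pathwidth, and for those of bounded dual pathwidth.*

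*Proof* The follower maximizes $d=2t+u$ subject to
$$y_j\le1-x_j,\ \ y_j\le z\ \ \forall j,\qquad z\le1,\qquad t+(S-K)z\le\sum_js_jy_j,\qquad t+u+v\le1.$$
Deleting $z$ and the long row leaves blocks with at most three variables. If $U(x)=S-K$, then $t=0$ in every feasible response. Otherwise $t=1$ in every optimal response. The choice $r=t$ proves (i).

For (ii) take $r=t+v$. Then $f_0\equiv1$, so $x=0$ minimizes $f_0$. Moreover, $f_{\gamma,\alpha}(x)$ equals $(1-\gamma)(1-\alpha)$ if $U(x)=S-K$, and 1 otherwise. This proves the lower bound. For $\alpha,\gamma<1$, any minimizer of $f_0$ attains the stated ratio on every instance, because (1) gives $(1-\gamma)(1-\alpha)f_0\le f_{\gamma,\alpha}\le f_0$.

For bounded primal pathwidth, replace the long row by $p_1\le s_1y_1$, $p_j\le p_{j-1}+s_jy_j$ and $t+(S-K)z\le p_n$. For bounded dual pathwidth, instead replace $y_j\le z$ by $y_j\le z_j$ and $z_n\le\dots\le z_1\le z$. □

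**Remark 1** Unless P = NP, the dependence on $1/(1-\alpha)$ in Theorem 1 cannot be made polylogarithmic. Take (2) with $L=0$. If $U(x)=S-K$, every feasible response satisfies $d\le\varphi_d(x)-v$, so $f_\alpha(x)\le(1-\alpha)(3S+2)$. A 2-approximation for $1-\alpha=1/(9S+6)$ would therefore decide SUBSET SUM. Likewise, in C2–C4 it is not enough to impose A3 on $\mathbb X$, as the cost $r=K-\sum_js_jx_j$ shows.

## 3 Suboptimal response: reduction to value functions

From now on, *size* means encoding length. We repeatedly use that vertices and optimal values of linear programs have polynomial size. The letter $p$ denotes a computable polynomial bound that may change between occurrences. Thus a nonzero number of polynomial size has absolute value in $[2^{-p},2^p]$.

We begin with a certificate for the minimum of a convex function. Similar three-point arguments are standard in derivative-free optimization; see, e.g., [1].

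Let $I$ be $\mathbb R$ or $[0,\infty)$, let $G:I\to\mathbb R$ be convex with minimum value $g$, and let $\delta>0$. A pair $a<b$ in $I$ is a *δ-bracket* for $G$ if:

- $[a,b]$ contains a minimizer, and $G(a),G(b)\le g+\delta$;
- $G(b)\ge g+3\delta/4$;
- $G(a)\ge g+3\delta/4$, or $a$ is the left endpoint of $I$.

Its *test points* are $a$, $(a+b)/2$ and $b$.

**Lemma 2** *If a convex function $G':I\to\mathbb R$ differs from $G$ by at most $\delta/8$ at the test points of a δ-bracket, then $|\inf G'-g|\le2\delta$.*

*Proof* The midpoint $\bar t$ is a convex combination of a minimizer of $G$ and one of $a,b$, with weight at least $1/2$ on the minimizer. Hence $G(\bar t)\le g+\delta/2$, and
$$\inf G'\le G'(\bar t)\le g+5\delta/8\le G'(b).$$
By convexity, $G'\ge G'(b)\ge g$ to the right of $b$. The same argument applies to the left of $a$, unless $I$ ends there. For $t\in[a,b]$,
$$G'(t)\ge2G'(\bar t)-G'(a+b-t)\ge2(g-\delta/8)-(g+9\delta/8)\ge g-2\delta.\qquad□$$

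Call an affine function $w$ *admissible* if $w(x,y)\ge0$ for all $x\in Q$ and $y\in Y(x)$. We say that $x'$ *η-matches* $x$ on $w$ if $|\varphi_w(x')-\varphi_w(x)|\le\eta\,\varphi_w(x)$.

**Lemma 3** *Let $\alpha<1$, $\varepsilon\in(0,1]$, $\eta=\varepsilon(1-\alpha)/96$ and $\beta\in\mathbb N$. In time polynomial in the input size, $\beta$ and $1/\eta$, one can compute a family of sets, each of at most four admissible functions, with the following property. For every $x\in\mathbb X$ of size at most $\beta$, the family contains a set $W$ such that*
$$|f_\alpha(x')-f_\alpha(x)|\le\varepsilon f_\alpha(x)$$
*whenever $x'\in\mathbb X$ η-matches $x$ on all of $W$.*

*Proof* Write $f=f_\alpha(x)$ and $\varphi=\varphi_d(x)$. The set $W=\{d,r\}$ handles two degenerate cases. If $f=0$, then $\varphi_r(x)=0$ by (1), so $\varphi_r(x')=0$ and $f_\alpha(x')=0$. If $\varphi=0$, then $\varphi_d(x')=0$, so $f_\alpha=\varphi_r$ at both points.

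Now let $f,\varphi>0$. By linear programming duality,
$$f_\alpha(x)=\min_{\zeta\ge0}G_x(\zeta),\qquad G_x(\zeta)=\varphi_{r+\zeta d}(x)-\alpha\zeta\varphi_d(x).$$
The function $G_x$ is a maximum of affine functions with slopes $d(y)-\alpha\varphi\in[-\varphi,\varphi]$. It is therefore convex and $\varphi$-Lipschitz. Substituting an optimal response of the follower gives
$$G_x(\zeta)\ge(1-\alpha)\zeta\varphi.\tag{4}$$

Set $\delta=\varepsilon f/2$. By (4), the interval $[a^*,b^*]=\{\zeta\ge0:G_x(\zeta)\le f+\delta\}$ has $b^*\le2f/((1-\alpha)\varphi)$. Let $\omega$ be the power of two in $(\delta/(8\varphi),\,\delta/(4\varphi)]$. Round $a^*$ up and $b^*$ down to multiples $a,b$ of $\omega$.

We have $G_x(b^*)=f+\delta$. By the Lipschitz bound, $b$ lies to the right of all minimizers and $G_x(b)\ge f+3\delta/4$. The symmetric statement holds for $a$ unless $a=a^*=0$. Thus $(a,b)$ is a δ-bracket. Moreover, $b/\omega\le32/((1-\alpha)\varepsilon)$ and $|\log_2\omega|\le p$. Hence $(a,b)$ belongs to a polynomial set of pairs that does not depend on $x$.

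Let $W$ consist of $d$ and the functions $r+\zeta d$ for the three test points $\zeta$. If $x'$ η-matches $x$ on $W$, then at these points
$$|G_{x'}(\zeta)-G_x(\zeta)|\le\eta\big(G_x(\zeta)+2\alpha\zeta\varphi\big)\le\frac{6\eta f}{1-\alpha}=\frac\delta8.$$
Lemma 2 concludes the proof. □

**Lemma 4** *The function $f_\alpha$ has a minimizer and a maximizer over $\mathbb X$ of polynomial size.*

*Proof* The integer variables have finitely many feasible values, all of polynomial size. Fix them, and let $P$ be the resulting polytope of pairs $(x,y')$ with $x\in\mathbb X$ and $y'\in Y(x)$.

Following the duplication idea of [25], define on $P$
$$\Psi(x,y')=\max\{r(x,y):\ y\in Y(x),\ d(y)\ge\alpha d(y')\}.$$
This function is finite and concave, and $f_\alpha(x)=\min_{y'}\Psi(x,y')$. So the minimum is attained at a vertex of $P$.

Next, $\varphi_d(x)$ is the minimum of $\lambda^\top(h-Ax)-L$ over the vertices $\lambda$ of the follower's dual polyhedron. Hence $\max f_\alpha$ is the largest, over these $\lambda$, of the values
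$$\max\{r(x,y):\ (x,y)\in P,\ d(y)\ge\alpha(\lambda^\top(h-Ax)-L)\}.$$
Each of these is a linear program of polynomial size. □

The remaining ingredient, proved in Sect. 4, does not involve α.

**Theorem 2** *Fix $k$ and $m$. Consider an instance in one of C1–C4 that satisfies A1 and A2, admissible functions $w_1,\dots,w_m$, a rational $\eta\in(0,1]$ and $\beta\in\mathbb N$. In time polynomial in the input size, $\beta$ and $1/\eta$, one can compute a list $\mathcal L\subseteq\mathbb X$ such that every $x\in\mathbb X$ of size at most $\beta$ is η-matched on all of $w_1,\dots,w_m$ by some $x'\in\mathcal L$.*

*Proof of Theorem 1* Take $\beta$ from Lemma 4, and apply Theorem 2 to every set in the family of Lemma 3. Evaluate $f_\alpha$ at each listed decision by solving two linear programs. Return a decision of smallest value as $x^-$ and one of largest value as $x^+$. The guarantees follow from Lemma 3, applied to the optimizers of Lemma 4. □

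## 4 Representative decisions of the leader

We use the following elementary fact, familiar from Hilbert's projective geometry.

**Lemma 5** *Let $g$ be concave and nonnegative on $P=\{u:\sigma_i(u)\ge0\ \forall i\}$, where the $\sigma_i$ are affine. If $u,u'\in P$, $0<\theta<1$ and $\sigma_i(u')\ge\theta\sigma_i(u)$ for all $i$, then $g(u')\ge\theta g(u)$.*

*Proof* The point $u''=(u'-\theta u)/(1-\theta)$ belongs to $P$, and $g(u')\ge\theta g(u)+(1-\theta)g(u'')$. □

We also use that an arrangement of hyperplanes in fixed dimension has polynomially many faces, which can be listed in polynomial time [9].

### 4.1 Few variables and low rank

*Proof of Theorem 2 for C1* In fixed dimension, a description $\operatorname{conv}\mathbb X=\{x:\sigma_i(x)\ge0\ \forall i\}$ can be computed in polynomial time [14]. For admissible $w$, the concave function $\varphi_w$ is nonnegative on $\mathbb X$, and hence on $\operatorname{conv}\mathbb X$.

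If $x$ has size at most $\beta$, each $\sigma_i(x)$ is zero or lies in $[2^{-p},2^p]$. As in [6], we partition the slacks geometrically. Form the arrangement of the hyperplanes $\sigma_i=0$ and $\sigma_i=(1+\eta)^t$, for enough integers $t$ to cover this range. For every face, find a point of $\mathbb X$ in its closure, if there is one, by Lenstra's algorithm [19].

The point $x'$ found for the face that contains $x$ has all its slacks within a factor $1+\eta$ of those of $x$. Apply Lemma 5 in both directions. □

For budgeted leaders we first discretize each variable, using a geometric grid of the kind employed in [20]. Let $O_j$ consist of $0$, $\bar u_j$, and those numbers $(1+\eta)^t$ and $\bar u_j-(1+\eta)^t$, with $t$ integer and $|t|\le p$, that lie in $[0,\bar u_j]$. If $x_j$ is an integer variable, replace these numbers by their ceilings. Put $O=\prod_jO_j$.

Take $x\in\mathbb X$ of size at most $\beta$, and round each coordinate down to $O_j$. This does not increase $\kappa^\top x$, and it changes both $x_j$ and $\bar u_j-x_j$ by a factor of at most $1+\eta$. By Lemma 5 on the box $Q$, each $\varphi_{w_i}$ changes by at most the same factor.

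After replacing η by $\eta/3$, it therefore suffices to solve the following task and discard the entries that exceed the budget.

**(T)** Compute $\mathcal L\subseteq O$ such that every $x\in O$ is η-matched on $w_1,\dots,w_m$ by some $x'\in\mathcal L$ with $\kappa^\top x'\le\kappa^\top x$.

*Proof of Theorem 2 for C2* Delete the variables with $\bar u_j=0$. Let the rows of $T$ be a basis of the space spanned by the rows of $A$ and the $x$-coefficients of $w_1,\dots,w_m$. Then $T$ has $q\le k+m$ rows, and $\varphi_{w_i}(x)=g_i(Tx)$ with $g_i$ concave and nonnegative on the zonotope $Z=T(Q)$. The case $q=0$ is trivial.

Each facet normal $\nu$ of $Z$ is orthogonal to $q-1$ independent columns $T_j$, so the normals can be listed in polynomial time. Define
$$\sigma^t_\nu(x)=\sum_{j\le t}\Big(\max\{0,\bar u_j\nu^\top T_j\}-x_j\nu^\top T_j\Big).$$
Every summand is nonnegative, and $\sigma_\nu^{n_1}(x)$ is the slack of $Tx$ in the facet inequality for $\nu$.

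Set $\theta=\eta/(2n_1)$. Start from the empty assignment, and for $t=1,\dots,n_1$ extend all stored assignments by all values in $O_t$. Put two assignments in the same class if, for every $\nu$, their values of $\sigma_\nu^t$ are both zero or have the same $\lfloor\log_{1+\theta}\sigma^t_\nu\rfloor$. In each class keep one assignment that uses the least budget.

Nonzero values of $\sigma_\nu^t$ lie in $[2^{-p},2^p]$. So the class is determined by the position of $\sum_{j\le t}x_jT_j$ in an arrangement of polynomially many hyperplanes in $\mathbb R^q$. Hence the number of classes is polynomial.

Adding a common nonnegative summand preserves multiplicative closeness. By induction on $t$, for each $x\in O$ some stored assignment uses no more budget than $(x_1,\dots,x_t)$ and has all $\sigma_\nu^t$ within a factor $(1+\theta)^t$ of those of $x$. Since $(1+\theta)^{n_1}\le1+\eta$, Lemma 5 on $Z$ gives (T). □

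### 4.2 Bounded treedepth: structure of the value functions

In C3 and C4 the rank of $A$ is unbounded, and we need a different method. We express $\varphi_w$ through nested one-dimensional convex minimizations and apply Lemma 2 to each. Only objective values will be rounded.

We first normalize. For $x\in O$, each $\varphi_{w_i}(x)$ is zero or lies in $[2^{-p},2^p]$. We try all ways of dividing the functions $w_i$ by powers of two in this range. It then suffices to solve the following task.

**(T′)** Compute $\mathcal L\subseteq O$ such that, for every $x\in O$ with all $\varphi_{w_i}(x)\le1$, some $x'\in\mathcal L$ satisfies $\kappa^\top x'\le\kappa^\top x$ and $|\varphi_{w_i}(x')-\varphi_{w_i}(x)|\le\eta/2$ for all $i$.

Indeed, a positive value can be scaled into $(1/2,1]$. For a zero value, the divisor $2^{-p}$ forces $\varphi_{w_i}(x')=0$.

We shall use exact penalties. Consider a linear program $\min\ell(z)$ over a nonempty polytope, with optimal value $\ell^*$, and let $V(z)$ be the sum of the violations of its inequalities. If $M>0$ is at least twice the largest entry of an optimal dual solution, then
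$$\ell(z)+MV(z)\ge\ell^*+\tfrac M2V(z)\qquad\text{for all }z.\tag{5}$$
So the left side has minimum $\ell^*$ and tends to infinity with $\|z\|$. In both constructions below, one $M$ of polynomial size works for all $x\in O$.

For fixed $k$, a treedepth forest is found in polynomial time by recursively trying all roots. Every clique of the graph lies on a root path of this forest. Fix an admissible $w=w^0+(w^x)^\top x+(w^y)^\top y$.

**Class C3.** Let $z$ be the vector of dual variables, and let $M_1$ bound the vertices of $\{z\ge0:B^\top z\ge w^y\}$. Let $V$ measure the violation of $B^\top z\ge w^y$ and $0\le z_i\le M_1$. Put
$$F(x,z)=w^0+\sum_ih_iz_i+\sum_jx_j\,(w^x_j-z^\top A_j)+MV(z).$$
Then $\min_zF(x,z)=\varphi_w(x)$. Arrange the variables $z_i$ in the treedepth forest of the rows. Attach each $x_j$ as a leaf below the deepest row in which it occurs, or as a new root if there is none.

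**Class C4.** Let $z=y$, and let $\sigma_i(x,z)$ be the slacks of the inequalities $Ax+Bz\le h$, $z\ge0$ and $0\le x\le\bar u$. By Farkas' lemma we can compute $\mu\ge0$ with $w=\mu_0+\sum_i\mu_i\sigma_i$. Require also $M\ge2\max_i\mu_i$, and put
$$F(x,z)=-\mu_0+\sum_i\big(-\mu_i\sigma_i+M(-\sigma_i)^+\big)=-w+MV.$$
Then $\min_zF(x,z)=-\varphi_w(x)$. Use the treedepth forest of the columns.

In both cases add a dummy leader's variable, fixed at zero, as a common root. We obtain a tree with $N$ nodes and at most $D=k+2$ nodes on a root path. Its nodes are the $x$- and $z$-variables, and it does not depend on $w$.

The function $F$ is a sum of polynomially many *terms*. Each term involves only variables on one root path. For fixed $x$, it is an affine function of $z$ plus the positive part of another affine function. Assign each term to its deepest variable, and constants to the root.

For a node $v$, let $F_v$ be the sum of the terms assigned to the subtree of $v$. No other term involves a variable of this subtree. For an assignment $\pi$ of values to the proper ancestors of $v$, let
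$$\Phi_{v,\pi}(x)=\min F_v,$$
where the minimum is over the $z$-variables of the subtree. It is attained by (5), is computable by linear programming, and depends only on the $x$-variables of the subtree. If $v$ is a $z$-variable, let $G_{v,\pi,x}(t)$ be the same minimum with the value of $v$ fixed at $t$. This function is convex, piecewise linear and coercive, and its minimum is $\Phi_{v,\pi}(x)$.

Although there are exponentially many $x\in O$, all these functions can be bracketed using one short list.

**Lemma 6** *Given a $z$-variable $v$, an assignment $\pi$ and $\delta>0$, one can compute in polynomial time sets $\Lambda\subseteq\Lambda^\delta\subset\mathbb Q$ such that, for every $x\in O$:*

*(i) $\Lambda$ contains all breakpoints of $G_{v,\pi,x}$;*

*(ii) $\Lambda^\delta$ contains the endpoints of a δ-bracket for $G_{v,\pi,x}$.*

*Proof* (i) Working upward, we construct for each node $u$ two families of hyperplanes, $\mathcal H_u$ and $\mathcal H'_u$, with the following properties for all $x\in O$:

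- $F_u$, minimized over the $z$-variables strictly below $u$, is affine on each cell of $\mathcal H_u$;
- $F_u$, minimized over all $z$-variables of the subtree of $u$, is affine on each cell of $\mathcal H'_u$.

Both are regarded as functions of the remaining $z$-variables on the root path of $u$.

Let $\mathcal H_u$ contain the families $\mathcal H'$ of the children of $u$. Add the hyperplanes along which the terms assigned to $u$ break, for all values of the at most $D$ leader's variables in these terms. This gives the first property. If $u$ is an $x$-variable, take $\mathcal H'_u=\mathcal H_u$.

Otherwise, write the members of $\mathcal H_u$ that involve $z_u$ as graphs $z_u=\ell_i$ of affine functions. Let $\mathcal H'_u$ consist of the other members and all hyperplanes of the form $\ell_i=\ell_j$. Over an open cell of $\mathcal H'_u$ the graphs have a fixed order. On each slab that they delimit, the function is affine, so its slope in $z_u$ is constant. By convexity and coercivity, the minimum over $z_u$ is attained on the same graph throughout the cell. It is therefore affine on the cell, and by continuity on its closure.

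The families grow polynomially from one level to the next, and there are at most $D$ levels. Finally, let $\Lambda$ consist of the values $\ell_i(\pi)$ at node $v$. Between consecutive points of $\Lambda$, the point $(\pi,t)$ stays in one face of $\mathcal H_v$. This proves (i).

(ii) Write $G=G_{v,\pi,x}$, with minimum $g$. It is the value function of a linear program of polynomial size, so its nonzero slopes have absolute values in $[2^{-p},2^p]$. With a sufficiently large polynomial $p'$, put
$$\Lambda^\delta=\Lambda\cup\{\lambda\pm\delta(4/3)^i:\ \lambda\in\Lambda,\ i\in\mathbb Z,\ |i|\le p'\}.$$

Let $b^*$ be the largest point with $G(b^*)=g+\delta$, and let $\lambda$ be the largest point of $\Lambda$ not exceeding $b^*$. The largest minimizer is a breakpoint, so it does not exceed $\lambda$. If $G(\lambda)\ge g+3\delta/4$, take $b=\lambda$.

Otherwise $G$ is affine on $[\lambda,b^*]$ with a slope $\theta>0$, and $b^*-\lambda\in[\delta/(4\theta),\delta/\theta]$. Hence some $b\in\Lambda^\delta$ satisfies $\frac34(b^*-\lambda)\le b-\lambda\le b^*-\lambda$. It has $g+3\delta/4\le G(b)\le g+\delta$. The left endpoint is found symmetrically. □

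Call $\pi$ *θ-good* for $x$ if it agrees with $(x,z)$ for some $z$ with $F(x,z)\le\min F(x,\cdot)+\theta$. The next lemma confines the relevant values of $\Phi$ to a short interval, however large the coefficients are.

**Lemma 7** *There are numbers $\rho_{v,\pi}$, independent of $x$ and computable in polynomial time, such that $|\Phi_{v,\pi}(x)-\rho_{v,\pi}|\le8$ whenever $x\in O$, $\varphi_w(x)\le1$ and $\pi$ is 1-good for $x$.*

*Proof* Let $z$ witness that $\pi$ is 1-good.

In C3, let $\rho_{v,\pi}=\min_{x'\in O}\Phi_{v,\pi}(x')$. To compute it, try each value $t$ of $v$, taken from $O_j$ if $v=x_j$ and from $\Lambda$ otherwise. Add the terms assigned to $v$ to the numbers $\rho_{u,(\pi,t)}$ of the children $u$, and take the least total. This is correct by Lemma 6(i), and the recursion has depth at most $D$.

Now replace the variables of the subtree in $(x,z)$ by values that attain $\rho_{v,\pi}$. The new value of $F$ is nonnegative, because $\varphi_w\ge0$ on $O$. The old value was at most 2. Hence
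$$0\le\Phi_{v,\pi}(x)-\rho_{v,\pi}\le F_v(x,z)-\rho_{v,\pi}\le2.$$

In C4, let $\rho_{v,\pi}=0$. At $(x,z)$, inequality (5) gives $MV\le2$. Thus $\sum_i\mu_i(-\sigma_i)^+\le1$, and $w=MV-F\le3$ because $F\ge-1$. Consequently,
$$\mu_0+\sum_i\mu_i|\sigma_i|=w+2\sum_i\mu_i(-\sigma_i)^+\le5.$$
The absolute values of all terms therefore sum to at most 7, so $|F_v(x,z)|\le7$. Since $z$ is within 1 of optimal, $\Phi_{v,\pi}(x)$ is within 1 of $F_v(x,z)$. □

### 4.3 Bounded treedepth: construction of the list

*Proof of Theorem 2 for C3 and C4* Construct a function $F$ for each $w_i$. A *probe* at a node $v$ is a pair $\xi=(i,\pi)$, where $\pi$ assigns values to the proper ancestors of $v$. We write $\Phi_\xi$, $G_{\xi,x}$ and $\rho_\xi$ for the corresponding objects, and define goodness of $\xi$ using $w_i$.

The procedure $\mathrm{List}(v,\Xi,\delta)$ takes a set $\Xi$ of probes at $v$ that agree on the $x$-variables, and an accuracy $\delta\le1/D$. It returns assignments to the $x$-variables of the subtree of $v$. Put $\delta'=\delta/(32N)$.

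1. *Branch.* If $v=x_j$, choose $t\in O_j$, set $x_j=t$, and extend every probe by $t$. If $v$ is a $z$-variable, choose for each probe a pair $a<b$ from its set $\Lambda^{\delta/2}$, and replace the probe by its three extensions by $a$, $(a+b)/2$ and $b$. Steps 2 and 3 are carried out for every choice.

2. *Recurse.* Call List at every child, with the extended probes and accuracy $\delta'$. Delete each returned assignment for which $|\Phi_\xi-\rho_\xi|>9$ at that child for some extended probe $\xi$.

3. *Merge.* Starting from the empty assignment, combine the children's lists one at a time. Each combined assignment has a vector, indexed by the extended probes, of the sums of $\Phi_\xi$ over the children processed so far. After each child, keep one assignment of least budget in each cube of a grid of side $\delta'$.

The output is the union of the results over all choices.

We prove the following claim by induction from the leaves. Let $x\in O$ have all $\varphi_{w_i}(x)\le1$, and let $v$ have $e$ proper ancestors. Suppose that all probes in $\Xi$ are $(e/D)$-good for $x$. Then the output contains an assignment $x'$ that uses no more budget than $x$ does on the subtree, and satisfies
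$$|\Phi_\xi(x')-\Phi_\xi(x)|\le\delta\qquad\text{for all }\xi\in\Xi.\tag{6}$$

If $v$ is an $x$-variable, consider the choice that agrees with $x$. Goodness is then unchanged. If $v$ is a $z$-variable, consider the choice of a $(\delta/2)$-bracket for each $G_{\xi,x}$, which is available by Lemma 6. Each test point $t$ has $G_{\xi,x}(t)\le\Phi_\xi(x)+\delta/2$. In a witness of goodness, set $v$ to $t$ and reoptimize the $z$-variables below it. This increases $F$ by at most $\delta/2$. In both cases the extended probes are $((e+1)/D)$-good, and in particular 1-good.

By induction, the list of each child contains an assignment that uses no more budget than $x$ does there, and has error at most $\delta'$ for every extended probe. By Lemma 7 it survives Step 2. Each merge introduces a further error of at most $\delta'$ and does not increase the budget. So some output $x'$ uses no more budget than $x$, and reproduces the sum over the children, for every extended probe, within $2N\delta'=\delta/16$.

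For a given extended probe, the terms assigned to $v$ itself are the same for $x$ and $x'$. If $v$ is an $x$-variable, this proves (6). Otherwise, $G_{\xi,x'}$ and $G_{\xi,x}$ differ by at most $\delta/16$ at the test points of a $(\delta/2)$-bracket, and (6) follows from Lemma 2.

Call List at the root with the probes $(i,\emptyset)$, $i=1,\dots,m$, and $\delta=\eta/(2D)$. These probes are 0-good for every $x$, and their values are $\pm\varphi_{w_i}$. The claim gives (T′).

It remains to bound the running time. There are never more than $m'=3^Dm$ probes, which is a constant. So Step 1 has polynomially many choices. By Step 2, each merged list has at most $(18N/\delta'+2)^{m'}$ entries. The sizes of the probes and the reciprocal of the accuracy grow polynomially from one level to the next. As the recursion has depth at most $D$, the total time is polynomial. □

## 5 Consequences for related models

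In this section the instances belong to one of C1–C4, with $k$ fixed, and satisfy A1–A3.

### 5.1 Strong-α-weak and optimistic responses

**Corollary 1** *For $\alpha,\gamma<1$, $(\gamma,\alpha)$-BMIP can be approximated within $(1+\varepsilon)/(1-\gamma)$ in time polynomial in the input size, $1/\varepsilon$ and $1/(1-\alpha)$.*

*Proof* Return $x^-$ and use $(1-\gamma)f_\alpha\le f_{\gamma,\alpha}\le f_\alpha$. □

This matches Proposition 1. Next, interpret $r$ as a profit, and consider the classical optimistic problem with value $r^*=\max\{r(x,y):x\in\mathbb X,\ y\in H_1(x)\}$.

**Corollary 2** *In time polynomial in the input size and $1/\varepsilon$, one can find $x\in\mathbb X$ and $y\in Y(x)$ with $d(y)\ge(1-\varepsilon)\varphi_d(x)$ and $r(x,y)\ge(1-\varepsilon)r^*$.*

*Proof* Take $\alpha=1-\varepsilon$, so that $\max f_\alpha\ge r^*$. Return $x^+$ and a response that attains $f_\alpha(x^+)$. □

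A central concern in [24] is that the leader may not know α. A single list can serve a whole range of values.

**Corollary 3** *Fix rational $\bar\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, and let all variables of the leader be integer. One can compute in polynomial time a list $\mathcal L\subseteq\mathbb X$ such that, for every $x\in\mathbb X$, some $x'\in\mathcal L$ satisfies $f_\alpha(x')\le(1+\varepsilon)f_\alpha(x)$ for all $\alpha\in[0,\bar\alpha]$ simultaneously.*

*Proof* All points of $\mathbb X$ have polynomial size. Choose a fixed grid $0=\alpha_0<\dots<\alpha_l=\bar\alpha$ with $1-\alpha_{i-1}\le(1+\varepsilon/3)(1-\alpha_i)$. Apply Lemma 3 to $\alpha_1,\dots,\alpha_l$ with accuracy $\varepsilon/3$. For every choice of one set from each family, apply Theorem 2 to their union, with the smallest of the accuracies η.

For each $x$ this yields an $x'$ with $f_{\alpha_i}(x')\le(1+\varepsilon/3)f_{\alpha_i}(x)$ for all $i\ge1$. For $\alpha\in[\alpha_{i-1},\alpha_i]$, inequality (1) gives
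$$f_\alpha(x')\le(1+\varepsilon/3)f_{\alpha_i}(x')\le(1+\varepsilon/3)^2f_{\alpha_i}(x)\le(1+\varepsilon)f_\alpha(x).\qquad□$$

In particular, for every probability distribution of α on $[0,\bar\alpha]$, this list contains a decision whose expected cost is within $1+\varepsilon$ of the best possible.

### 5.2 Defender–attacker problem

In the model of [24, Sect. 5.2], the defender selects facilities to protect. The attacker destroys fractions $y_j\le1-x_j$ of them subject to his budget, and the two players value the damage differently. Suppose that the defender's only constraint is her budget, and allow the attacker any fixed number $l$ of resource constraints.

Deleting these $l$ rows leaves no edges in the dual graph. The instance therefore lies in C3 with $k=l+1$, and A1–A3 hold with $L=0$ because the data are nonnegative. By Theorem 1, the problem has an FPTAS for every fixed $\alpha<1$.

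On the other hand, (2) is such an instance with $l=2$, if $u$ and $v$ are viewed as facilities that are too expensive to protect. Thus, unless P = NP, no finite ratio can be guaranteed against an exactly optimal attacker with two resources.

## 6 Concluding remarks

The α-pessimistic model was introduced to protect the leader against a follower who gives up part of his payoff in order to harm her. We have shown that it also has a computational benefit. Under A1–A3, four classes of bilevel programs that are inapproximable with an exact follower have an FPTAS for every $\alpha<1$. The reason is inequality (4), which bounds the multiplier of the follower's near-optimality constraint in terms of the two objective values and α alone.

The degrees of our polynomials grow rapidly with $k$, so the results establish tractability rather than provide practical methods. It would be useful to reduce these degrees, and to identify sign patterns for which bounded treewidth suffices despite Proposition 3. Followers with integer variables, a direction proposed in [24], are not covered here, because our arguments rely on convexity of the lower-level problem.

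## References

1. Agarwal, A., Foster, D.P., Hsu, D., Kakade, S.M., Rakhlin, A.: Stochastic convex optimization with bandit feedback. SIAM J. Optim. **23**(1), 213–240 (2013)
2. Besançon, M., Anjos, M.F., Brotcorne, L.: Complexity of near-optimal robust versions of multilevel optimization problems. Optim. Lett. **15**(8), 2597–2610 (2021)
3. Besançon, M., Anjos, M.F., Brotcorne, L.: Robust bilevel optimization for near-optimal lower-level solutions. J. Glob. Optim. **90**, 813–842 (2024)
4. Buchheim, C., Duer, L.T.: Parameterized complexity of bilevel linear optimization. arXiv:2612.28938 (2026)
5. Chen, L., Wu, X., Zhang, G.: Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106 (2022)
6. Cook, W., Hartmann, M., Kannan, R., McDiarmid, C.: On integer points in polyhedra. Combinatorica **12**(1), 27–37 (1992)
7. Deng, X.: Complexity issues in bilevel linear programming. In: Multilevel Optimization: Algorithms and Applications, pp. 149–164. Springer (1998)
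8. Dinitz, M., Gupta, A.: Packing interdiction and partial covering problems. In: Proceedings of IPCO, pp. 157–168 (2013)
9. Edelsbrunner, H., O'Rourke, J., Seidel, R.: Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput. **15**(2), 341–363 (1986)
10. Eiben, E., Ganian, R., Knop, D., Ordyniak, S., Pilipczuk, M., Wrochna, M.: Integer programming and incidence treedepth. In: Proceedings of IPCO, pp. 194–204 (2019)
11. Gan, J., Han, M., Wu, J., Xu, H.: Robust Stackelberg equilibria. arXiv:2304.14990 (2023)
12. Garey, M.R., Johnson, D.S.: Computers and Intractability. W.H. Freeman, San Francisco (1979)
13. Hansen, P., Jaumard, B., Savard, G.: New branch-and-bound rules for linear bilevel programming. SIAM J. Sci. Stat. Comput. **13**(5), 1194–1217 (1992)
14. Hildebrand, R., Oertel, T., Weismantel, R.: Note on the complexity of the mixed-integer hull of a polyhedron. Oper. Res. Lett. **43**(3), 279–282 (2015)
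15. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM **22**(4), 463–468 (1975)
16. Ketkov, S.S., Prokopyev, O.A.: On the complexity of bilevel linear and quadratic programs in fixed dimensions. arXiv:2511.15592 (2025)
17. Koutecký, M., Levin, A., Onn, S.: A parameterized strongly polynomial algorithm for block structured integer programs. In: Proceedings of ICALP, article 85 (2018)
18. Lagos, T., Prokopyev, O.A.: On complexity of finding strong-weak solutions in bilevel linear programming. Oper. Res. Lett. **51**(6), 612–617 (2023)
19. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. **8**(4), 538–548 (1983)
20. Magnanti, T.L., Stratila, D.: Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148 (2012)
21. Mittal, S., Schulz, A.S.: A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. Oper. Res. **61**(2), 386–397 (2013)
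22. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of FOCS, pp. 86–92 (2000)
23. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
24. Zare, M.H., Özaltın, O.Y., Prokopyev, O.A.: On a class of bilevel linear mixed-integer programs in adversarial settings. J. Glob. Optim. **71**(1), 91–113 (2018)
25. Zeng, B.: A practical scheme to compute the pessimistic bilevel optimization problem. INFORMS J. Comput. **32**(4), 1128–1142 (2020)
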